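# Optimal learning rates for GRLVQ networks with large relative margin in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized relevance learning vector quantization (GRLVQ) is trained on a relative margin: the difference of two weighted squared distances divided by their sum. We determine what this margin guarantees in high dimensions, without any bound on the size of the data. Consider $m$ examples in $\mathbb R^n$ from a distribution which some network with $p$ prototypes separates with relative margin $\gamma\le 1/2$, and put $D=p\gamma^{-2}\ln n$. Assume an even number of classes, one prototype per class, and that $m$ lies between a large constant multiple of $D$ and $\sqrt n$. The minimax expected error is then of order $(D/m)^{1/2}$ for a single network with offsets, and of order $D/m$ for unrestricted classifiers. For a majority vote of $2k-1$ relevance profiles on common prototypes, with $k$ fixed, it is of order $(D/m)^{k/(k+1)}$. A global minimizer of the GRLVQ cost can misclassify almost every input when $m\ll n$, but a post-processing step attains the optimal rates for networks and votes. With full matrices or local relevances, a number of examples linear in $n$ is necessary.

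**Keywords:** LVQ, relevance learning, relative margin, minimax rates, sparsification

## 1. Introduction

Learning vector quantization (LVQ) classifies an input by the label of its closest prototype [19]. Its common variants minimize the cost function of generalized LVQ (GLVQ) [23]. GRLVQ also adapts a weight, or relevance, for every input dimension [14]. Further variants adapt a full matrix, or a separate metric for every prototype [25].

The theoretical support for these methods consists of margin bounds. Crammer et al. treated the Euclidean metric [10]. Hammer, Strickert and Villmann admitted adaptive relevances [13], and their argument was later extended to matrices [25]. Sharper estimates for maxima of bounded affine functions [5] apply to the same setting. All these bounds are independent of the dimension. They depend on an *absolute* margin, a difference of distances, and on a bound for the norm of the data.

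The cost function, however, contains the *relative* margin, in which the difference of the squared distances is divided by their sum. This quotient does not change if every feature is rescaled by its own factor and the network is adjusted accordingly, whereas the bounds above can then become arbitrarily large. GLVQ and GRLVQ are commonly regarded as margin optimizers because the numerator of the quotient is the absolute margin [13, 21]. We know of no bound for the quotient itself. Two questions raised in [13] therefore remain: whether this cost function is a good choice with respect to generalization, and how far the metric may be adapted.

The aim of this article is to answer these questions for the relative margin. With a fixed metric, the cost function controls the generalization error independently of the dimension. With adaptive relevances it does not, and even a global minimizer can fail almost everywhere. Nevertheless, the capacity of GRLVQ networks at relative margin $\gamma$ is only of order $D=p\gamma^{-2}\ln n$ for large $n$, and every trained network can be converted into a classifier with a guarantee in terms of $D$.

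Our main result is that the best possible guarantee depends on the form of this classifier. Assume separable data, $\gamma\le1/2$, one prototype for each of an even number of classes, and $D\ll m\le\sqrt n$. Then no algorithm which outputs one network achieves a worst-case error below order $(D/m)^{1/2}$. Three relevance profiles which vote on common prototypes achieve exactly $(D/m)^{2/3}$, five achieve $(D/m)^{3/4}$, and so on, while unrestricted classifiers achieve $D/m$.

Section 2 introduces the networks and shows how cost minimization can fail. Section 3 states and proves the bounds. Section 4 compares them with related work and discusses their limits.

## 2. Generalized relevance learning vector quantization

Let $(x^1,y_1),\dots,(x^m,y_m)\in\mathbb R^n\times\{1,\dots,C\}$ be a training set, where $n,m,C\ge2$. A network $f$ consists of prototypes $w^1,\dots,w^p\in\mathbb R^n$ and a relevance profile $\lambda$ with $\lambda_i\geq0$. The labels $c_1,\dots,c_p$ of the prototypes are fixed in advance, and every class occurs among them. The network maps $x$ to the label of the prototype which minimizes
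$$d_r=d^\lambda(x,w^r)=\sum_{i=1}^n\lambda_i(x_i-w^r_i)^2 .$$
Ties are resolved in favor of the smaller index. The usual normalization $\sum_i\lambda_i=1$ plays no role below.

For an example $(x,y)$, let $d_+$ be the smallest $d_r$ with $c_r=y$, and let $d_-$ be the smallest $d_r$ with $c_r\ne y$. The *relative margin* is
$$\mu_f(x,y)=\frac{d_--d_+}{d_-+d_+}\in[-1,1],$$
where $0/0=0$. If $\mu_f(x,y)\ge\gamma>0$ and $w^r$ is the closest correct prototype, then
$$d_s>0\quad\text{and}\quad d_s-d_r\ge\gamma(d_s+d_r)\qquad\text{whenever } c_s\neq y. \tag{1}$$

GRLVQ minimizes $\mathrm{Cost}(f)=\sum_j\Phi(-\mu_f(x^j,y_j))$ for a strictly increasing $\Phi$, such as the logistic function. GLVQ minimizes the same cost with $\lambda$ fixed. Denote by $\hat E^\gamma_m(f)$ the fraction of training examples with $\mu_f<\gamma$. For $0<\gamma<1$, Markov's inequality gives
$$\hat E_m^\gamma(f)\le\frac{\mathrm{Cost}(f)/m-\Phi(-1)}{\Phi(-\gamma)-\Phi(-1)} . \tag{2}$$
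A bound in terms of $\hat E_m^\gamma$ is thus a bound in terms of the cost.

Examples are drawn independently from a distribution $P$, and $E_P(f)$ denotes the probability of error. We call $P$ *$\gamma$-separable* if some network has relative margin at least $\gamma$ almost surely. Write $\mathbf 1$ for the vector of ones and $e_j$ for the unit vectors.

**Proposition 1.** *Let $p=2$. There is a $1$-separable distribution with the following property. Suppose the training set contains two different inputs of each class. Then the cost has a global minimizer which gives equal relevance to features that coincide on the training set, and every such minimizer has error at least $1-m/(n-1)$.*

*Proof.* Let $y$ be uniform on $\{\pm1\}$, let $j$ be independent and uniform on $\{2,\dots,n\}$, and put $x=y(\mathbf 1-2n\,e_j)$. The prototypes $\pm\mathbf 1$ with $\lambda=e_1$ have margin $1$. Hence the global minimizers are the networks with $d_+=0<d_-$ on the whole training set.

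Let $I\subseteq\{1,\dots,n\}$ consist of the indices which did not occur as $j$ in the training set. Every feature outside $I$ is nonconstant within some class. So a network is a minimizer exactly if $\lambda\ne0$ is supported in $I$ and the prototypes equal $\pm1$ on this support. The features in $I$ all coincide on the training set. If $\lambda$ is uniform on $I$, a new example with $j\in I$ has $y\sum_i\lambda_ix_i=1-2n/|I|<0$ and is misclassified. ∎

Gradient training preserves this symmetry if it starts from uniform relevances and from class means or training points. The example does not contradict [13], since its absolute margin is tiny compared with the norm of the data.

To describe the remedy, define a *$k$-committee*. It consists of prototypes $w^1,\dots,w^p$, relevance profiles $\lambda^1,\dots,\lambda^{2k-1}$, and offsets $t^l_r\ge0$. Member $l$ votes for the label of the prototype which minimizes $d^{\lambda^l}(x,w^r)+t_r^l$. The committee outputs a class which has at least $k$ votes. If there is none, this counts as an error.

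A $1$-committee is a GRLVQ network with one additional input which is constantly zero. Expanding the squares shows that the $1$-committees are exactly the winner-takes-all rules over $p$ affine functions. In particular, they include all networks with a global matrix metric.

## 3. Generalization bounds

Let $R_k$ be the infimum, over all learning algorithms which output $k$-committees, of the supremum of the expected error over $\gamma$-separable distributions. Define $R_\infty$ in the same way with no restriction on the output. Algorithms may be randomized, and measurability is assumed throughout. The letter $K$ denotes a universal positive constant whose value may change between occurrences.

**Theorem 1.** *For every $k\ge1$ there is a constant $K_k$ such that the following holds. Let $p=C$ be even, $c_r=r$, $0<\gamma\le1/2$, and $D=p\gamma^{-2}\ln n$. If $K_kD\le m\le\sqrt n$, then*
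$$\frac1{K_k}\Big(\frac Dm\Big)^{\frac k{k+1}}\le R_k\le K_k\Big(\frac Dm\Big)^{\frac k{k+1}}
\qquad\text{and}\qquad
\frac1{K_k}\,\frac Dm\le R_\infty\le K_k\,\frac Dm .$$

The upper bound on $R_k$ follows from a result which needs no separability and allows any labeling of the prototypes.

**Theorem 2.** *Let $\gamma\in(0,1]$, $k\ge1$, and suppose $D_m:=p\gamma^{-2}\ln(2pnm)\le m$. There is a randomized procedure which converts a network $f$ and a training set into a $k$-committee $h$, with the following property. For every $P$ and all $\tau,\delta\in(0,1]$, with probability at least $1-\delta$ over the training set, every $f$ and every possible output $h$ satisfy*
$$E_P(h)\le(1+\tau)\hat E^\gamma_m(f)+\frac K\tau\left(k\Big(\frac{D_m}m\Big)^{\frac k{k+1}}+\frac{\ln(2/\delta)}m\right).$$

The choice $k=\lceil\ln m\rceil$ turns the first term in the bracket into $O(D_m\ln m/m)$. We first construct the procedure and prove Theorem 2. We then determine the capacity, which gives $R_\infty$, and finally prove the lower bound on $R_k$.

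### 3.1. Compressing prototypes and relevances

For a given $\lambda$, we discard the coordinates with $\lambda_i=0$ and write $\langle x,x'\rangle_\lambda=\sum_i\lambda_ix_ix'_i$, with norm $\|\cdot\|_\lambda$. The first lemma is a greedy approximation of perceptron type. Similar approximations of centers are used for clustering coresets [8].

**Lemma 1.** *Let $X$ be a finite nonempty set of inputs, $w\in\mathbb R^n$, $\varepsilon\in(0,1]$ and $J=\lceil16/\varepsilon^2\rceil+1$. There are an affine combination $u$ of at most $J$ points of $X$ and a number $t\ge0$ such that*
$$|d^\lambda(x,u)+t-d^\lambda(x,w)|\le\varepsilon\,d^\lambda(x,w)\qquad\text{for all }x\in X .$$

*Proof.* Start with a point $u\in X$ closest to $w$, and always put $t=\|u-w\|_\lambda^2$. Call the initial value $t_0$. The left side of the claim equals $2|\langle x-u,w-u\rangle_\lambda|$.

If the claim fails for some $x$, replace $u$ by the point closest to $w$ on the line through $u$ and $x$. Since $t\le t_0\le\|x-w\|_\lambda^2$, we have $\|x-u\|_\lambda\le2\|x-w\|_\lambda$. So $t$ decreases by
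$$\frac{\langle x-u,w-u\rangle_\lambda^2}{\|x-u\|_\lambda^2}>\frac{\varepsilon^2}{16}\|x-w\|^2_\lambda\ge\frac{\varepsilon^2t_0}{16}.$$
This can happen at most $16/\varepsilon^2$ times. ∎

A sparse profile cannot in general preserve the distances from an input to the prototypes. It can preserve them up to a common additive term, and this suffices to identify the winner.

**Lemma 2.** *Let $\lambda$ and $u^1,\dots,u^p$ be given, let $\varepsilon,\eta\in(0,1]$, and put $T=\lceil800p/(\varepsilon^2\eta)\rceil$. There is a random profile $\lambda'$ with at most $T$ nonzero entries such that, for each $x\in\mathbb R^n$, with probability at least $1-\eta/4$ some number $\kappa$ satisfies*
$$|d^{\lambda'}(x,u^r)-d^\lambda(x,u^r)-\kappa|\le\varepsilon\,d^\lambda(x,u^r)\qquad\text{for all }r .$$

The proof adapts randomized spectral sparsification [6, 20] as it is used for regression by Chen and Price [7]. The potential function is that of [2]. We give the full argument for the form needed here.

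*Proof.* Let $W$ be the span of the differences $u^r-u^1$, and let $q<p$ be its dimension. If $q=0$, take $\lambda'=0$. Otherwise choose a $\lambda$-orthonormal basis $v^1,\dots,v^q$ of $W$. Put $a_i=\sqrt{\lambda_i}\,(v^1_i,\dots,v^q_i)^\top$ and $A_i=a_ia_i^\top$, so that $\sum_iA_i=I$. Sums over $i$ are restricted to $a_i\ne0$.

For a symmetric $q\times q$ matrix $M$ with operator norm $\|M\|$, define
$$F(M)=\min_{\theta>\|M\|}\big[\theta+\operatorname{tr}(\theta I-M)^{-1}+\operatorname{tr}(\theta I+M)^{-1}\big].$$
Then $F(M)\ge\|M\|$ and $F(0)=2\sqrt{2q}$. At the minimizing $\theta$ put $S_\pm=(\theta I\mp M)^{-1}$. The derivative in $\theta$ vanishes there, so $\operatorname{tr}S_+^2+\operatorname{tr}S_-^2=1$. Hence $\|S_\pm\|\le1$ and $\operatorname{tr}(S_++S_-)\le\sqrt{2q}$.

The matrix $G=S_++S_-+I/(2\sqrt q)$ therefore has trace at most $2\sqrt q$. The probabilities $\pi_i=\operatorname{tr}(GA_i)/\operatorname{tr}G$ satisfy
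$$\pi_i\ge\frac{\operatorname{tr}(S_\pm A_i)}{2\sqrt q},\qquad \pi_i\ge\frac{\|a_i\|^2}{4q}. \tag{3}$$
Start from $M=0$ and $\lambda'=0$, and repeat the following step $T$ times. Draw $i$ from the current $\pi$, add $\lambda_i/(T\pi_i)$ to $\lambda'_i$, and add $\Delta=T^{-1/2}(A_i/\pi_i-I)$ to $M$. At the end $M=\sqrt T(A'-I)$, where $A'$ is the Gram matrix of the basis with respect to $\lambda'$.

Consider one step, conditionally on the past. Fix a sign and write $S=S_\pm$, $Y=\pm S^{1/2}\Delta S^{1/2}$ and $Y_i=S^{1/2}A_iS^{1/2}$. By (3), $\|Y_i\|/\pi_i\le2\sqrt q$. Consequently $\|Y\|\le2\sqrt{q/T}\le1/2$, and
$$\mathbb EY=0,\qquad \mathbb EY^2\preceq\frac1T\sum_i\frac{Y_i^2}{\pi_i}\preceq\frac{2\sqrt q}T\,S .$$
We have $\theta I\mp(M+\Delta)=S^{-1/2}(I-Y)S^{-1/2}$, so the same $\theta$ is admissible for $M+\Delta$. Since $(I-Y)^{-1}\preceq I+Y+2Y^2$, the trace of the inverse grows in expectation by at most $(4\sqrt q/T)\operatorname{tr}S^2$. Summing over both signs and all steps gives $\mathbb EF(M)\le2\sqrt{2q}+4\sqrt q\le7\sqrt q$ at the end. Thus
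$$\mathbb E\|A'-I\|\le7\sqrt{q/T}\le\varepsilon/4 .$$
The event $\|A'-I\|\le\varepsilon/2$ has probability at least $1/2$ and does not depend on $x$. The profile of the lemma is $\lambda'$ conditioned on this event.

Now fix $x$ and write $x-u^r=z+v$, with $v\in W$ and $z$ orthogonal to $W$ with respect to $\lambda$. The vector $z$ does not depend on $r$. Before conditioning, $b=(\langle z,v^j\rangle_{\lambda'})_{j\le q}$ is a sum of $T$ increments $\sqrt{\lambda_i}z_ia_i/(T\pi_i)$. Their conditional means vanish because $z$ is orthogonal to $W$. By (3),
$$\mathbb E\|b\|^2\le4q\|z\|_\lambda^2/T .$$
So $\|b\|>\varepsilon\|z\|_\lambda/2$ has probability at most $\eta/50$ before conditioning, and at most $\eta/25$ afterwards.

Outside this event put $\kappa=\|z\|^2_{\lambda'}-\|z\|_\lambda^2$. The left side of the claim is then at most
$$2|\langle z,v\rangle_{\lambda'}|+\big|\|v\|_{\lambda'}^2-\|v\|_\lambda^2\big|\le\varepsilon\|z\|_\lambda\|v\|_\lambda+\tfrac\varepsilon2\|v\|^2_\lambda\le\varepsilon\big(\|z\|_\lambda^2+\|v\|_\lambda^2\big).\qquad∎$$

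Put $\varepsilon=\gamma/4$, and take $J$ and $T$ from the two lemmas. Let $\mathcal G_\eta(X)$ be the set of $1$-committees with at most $T$ nonzero relevances whose prototypes are linear combinations of at most $J$ points of $X$ each.

**Lemma 3.** *Let $X$ consist of $N\geq1$ inputs.*

*(a) For every network $f$ there is a random $g\in\mathcal G_\eta(X)$, with deterministic prototypes and offsets, which classifies each $(x,y)$ with $x\in X$ and $\mu_f(x,y)\ge\gamma$ correctly with probability at least $1-\eta/4$.*

*(b) $\mathcal G_\eta(X)$ induces at most $\exp\big(Kp\gamma^{-2}\eta^{-1}\ln(2pnN)\big)$ labelings of $X$.*

*Proof.* (a) Apply Lemma 1 to each $w^r$ to obtain $u^r$ and $t_r$. Then apply Lemma 2 to the $u^r$. Since $d^\lambda(x,u^r)\le2d_r$, with probability at least $1-\eta/4$ we have
$$|d^{\lambda'}(x,u^r)+t_r-\kappa-d_r|\le3\varepsilon d_r\qquad\text{for all }r.$$
By (1), the score of every wrong prototype $s$ then exceeds that of the closest correct prototype $r$ by at least $(\gamma-3\varepsilon)(d_s+d_r)>0$.

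(b) There are at most $n^TN^{pJ}$ choices of coordinates and points. After this choice, $\nu=T+pJ+p\le3T$ real parameters remain. The labeling is determined by the signs of at most $Np^2$ score differences, which are polynomials of degree at most three in these parameters. By Warren's theorem in the form of [12], $Q$ such polynomials have at most $(24eQ)^\nu$ sign patterns in $\{-,0,+\}^Q$. ∎

### 3.2. Upper bounds

We use the classical symmetrization argument [26] for sets which may depend on the sample. Write $P_S$ for the empirical measure of a sample $S$.

**Lemma 4.** *Suppose each sample $S$ of size $m$ determines a family of pairs $(A,B)$ of sets of examples. Suppose each multiset $U$ of $2m$ examples determines at most $e^L$ subsets of $U$, with $L\ge0$. Assume that for every $S\subset U$ and every pair of $S$, one of these subsets $Q$ satisfies $A\cap U\subseteq Q\subseteq B$. Then, for $\tau,\delta\in(0,1]$, with probability at least $1-\delta$ all pairs of $S$ satisfy*
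$$P(A)\le(1+\tau)P_S(B)+\frac{4(L+\ln(2/\delta))}{\tau m}.$$

*Proof.* Put $\theta=9(L+\ln(2/\delta))/(4\tau)$. A violating pair has $mP(A)>(1+\tau)mP_S(B)+\theta+1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with at least this probability, an independent second sample $S'$ yields a set $Q$ for $U=S\cup S'$ whose counts $N$ in $S$ and $N'$ in $S'$ satisfy $N'\ge(1+\tau)N+\theta$. With $s=N+N'$, this implies
$$N'-N\ge\tfrac23(\tau s/2+\theta)\ge\tfrac23\sqrt{2\tau s\theta}.$$
Exchange corresponding examples of $S$ and $S'$ at random. For fixed $U$ and $Q$, the difference $N'-N$ becomes a sum of at most $s$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-4\tau\theta/9}=\delta e^{-L}/2$. A union bound over $Q$ finishes the proof. ∎

*Proof of Theorem 2.* Put $\eta=(D_m/m)^{1/(k+1)}$, and let $X$ be the set of training inputs. Draw $2k-1$ independent rules from Lemma 3(a). They have common prototypes and so form a $k$-committee $h$. A training example of margin at least $\gamma$ is misclassified with probability at most $\binom{2k-1}k(\eta/4)^k\le\eta^k/4$. Hence, with probability at least $3/4$, the training error of $h$ is at most $\hat E_m^\gamma(f)+\eta^k$. The procedure repeats the draw until this holds.

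Apply Lemma 4, with $A=B$ ranging over the error sets of the committees whose members lie in $\mathcal G_\eta(X)$. The set $\mathcal G_\eta(X)$ grows with $X$. Lemma 3(b), applied to the inputs of $U$, therefore allows $L=KkD_m/\eta=Kkm\eta^k$. This gives the stated bound. ∎

Under the assumptions of Theorem 1, with $K_k\geq3$, we have $p\le m\le\sqrt n$ and $D_m\le3D\le m$. Choose any network with $\hat E^\gamma_m(f)=0$, apply Theorem 2 with $\tau=1$, and integrate over $\delta$. This proves the upper bound on $R_k$.

For a fixed metric no post-processing is needed.

**Proposition 2.** *Fix $\lambda$ before the sample is drawn, and let $\gamma,\tau,\delta\in(0,1]$. With probability at least $1-\delta$, all networks with profile $\lambda$ satisfy*
$$E_P(f)\le(1+\tau)\hat E^\gamma_m(f)+K\,\frac{p\gamma^{-2}\ln(2pm)+\ln(2/\delta)}{\tau m}.$$

*Proof.* In Lemma 4, let $A$ be the error set of $f$ and $B=\{\mu_f<\gamma\}$. Apply Lemma 1 with $\varepsilon=\gamma/4$ to the inputs of $U$, and put $\tilde d_r=d^\lambda(x,u^r)+t_r$. Let $Q$ consist of the examples in $U$ for which no correct prototype $r$ satisfies $(1-\varepsilon)\tilde d_s>(1+\varepsilon)\tilde d_r$ for all wrong $s$.

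If $d_s\le d_r$, then $(1-\varepsilon)\tilde d_s\le(1-\varepsilon^2)d_s\le(1+\varepsilon)\tilde d_r$. Hence $A\cap U\subseteq Q$. Moreover, $Q\subseteq B$ follows from (1), because $(1-\varepsilon)^2>1-\gamma$ and $(1+\varepsilon)^2\le1+\gamma$. Counting as in Lemma 3(b), now without relevance parameters, gives $L\le Kp\gamma^{-2}\ln(2pm)$. ∎

### 3.3. Capacity and unrestricted classifiers

For two classes, let $V$ be the largest number of inputs on which every labeling is realized with relative margin at least $\gamma$. This is the VC dimension of a partial concept class in the sense of [3].

**Theorem 3.** *For $\gamma\in(0,1]$ we have $V\le Kp\gamma^{-2}\ln(2pn/\gamma)$. If $p$ is even, $c_{2g-1}\ne c_{2g}$ for all $g$, and $n\ge4p^2/\gamma^4$, then also $V\ge K^{-1}p\gamma^{-2}\ln n$.*

The remaining constructions use a common layout. Coordinates $2,\dots,n$ contain $p/2$ disjoint *blocks*. The examples of block $g$ and the prototypes $w^{2g-1},w^{2g}$ have first coordinate $g$, and their other coordinates vanish outside block $g$. For finitely many examples, a sufficiently large $\lambda_1$ makes these two prototypes the closest ones. Margins can then be computed within each block.

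*Proof.* Suppose all labelings of $N$ inputs are realized. By Lemma 3(a) with $\eta=1$, each labeling is within Hamming distance $N/4$ of one induced by $\mathcal G_1(X)$. A Hamming ball of this radius contains at most $2^Ne^{-N/8}$ labelings. Lemma 3(b) yields $N\le Kp\gamma^{-2}\ln(2pnN)$, which implies the upper bound.

For the lower bound, let $\operatorname{avg}$ denote the average over $t=1,\dots,2H$. Kashin's theorem [18] provides a universal $\beta\in(0,1]$ and, for each $H$, vectors $h^1,\dots,h^H\in\mathbb R^{2H}$ such that
$$\operatorname{avg}h^a_th^{a'}_t=\delta_{aa'},\qquad \operatorname{avg}\Big|\sum_a\alpha_ah^a_t\Big|\ge\beta\|\alpha\|_2\quad\text{for all }\alpha\in\mathbb R^H .$$
Take $H=\max(1,\lfloor\beta^2/\gamma^2\rfloor)$. For every $y\in\{\pm1\}^H$ there is then $z\in[-1,1]^{2H}$ with $\operatorname{avg}h^a_tz_t=\gamma y_a$ for all $a$. For $H>1$ this follows from the Hahn–Banach theorem, because $\|\gamma y\|_2\le\beta$. For $H=1$ use $h^1=(1,1)$.

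Put $\ell=\lfloor\log_2(\gamma^2(n-1)/p)\rfloor$, which is at least $\lfloor\frac12\log_2n\rfloor$. Index the coordinates of a block by pairs $(t,\sigma)$ with $t\le2H$ and $\sigma\in\{\pm1\}^\ell$. Since $H\le\gamma^{-2}$, all blocks fit into $n-1$ coordinates. Each block carries the $H\ell$ inputs
$$x^{a,j}_{(t,\sigma)}=h^a_t\sigma_j,\qquad a\le H,\ j\le\ell .$$
Given signs $y_{aj}$, choose $z^j$ as above for the vector $(y_{aj})_a$, and put
$$\lambda_{(t,\sigma)}=\frac1{2H}\prod_{j=1}^\ell\frac{1+\sigma_jz^j_t}2 .$$
Within the block, $\|\mathbf 1\|_\lambda=\|x^{a,j}\|_\lambda=1$ and $\langle x^{a,j},\mathbf 1\rangle_\lambda=\gamma y_{aj}$. The prototypes $\pm\mathbf 1$ therefore realize the signs with margin $\gamma$. Together the blocks carry $pH\ell/2$ inputs. ∎

We recall a standard consequence [11]. Suppose each of $N$ inputs has two candidate labels, and all combinations are realized with margin $\gamma$. Then every algorithm has, for some $\gamma$-separable distribution, expected error at least
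$$\min(N-1,m)/(8m). \tag{4}$$
Indeed, give mass $1/m$ to each of $\min(N-1,m)$ inputs, give the remaining mass to one other input, and choose the labels at random. An input of mass $1/m$ is absent from the sample with probability at least $1/4$.

*Proof of the bounds on $R_\infty$ in Theorem 1.* For large $K_k$ the assumptions give $n\ge4p^2/\gamma^4$. The construction above applies with candidate labels $2g-1$ and $2g$ in block $g$. So (4) proves the lower bound.

For two classes, the one-inclusion algorithm has expected error at most $V/(m+1)$ on separable distributions ([16]; see [3] for partial concepts). For each map $\varphi:\{1,\dots,C\}\to\{\pm1\}$, merging classes by $\varphi$ does not decrease a positive margin. By Theorem 3, we obtain a predictor $h_\varphi$ of $\varphi(y)$ with expected error at most $KD/m$. For constant $\varphi$ we use the constant predictor.

Output the class $c$ for which $\varphi(c)=h_\varphi(x)$ holds for the most maps $\varphi$. Two different classes are distinguished by half of the maps. A wrong output therefore requires at least a quarter of the $h_\varphi$ to err. Markov's inequality gives $R_\infty\le4KD/m$. ∎

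The logarithmic dependence on $n$ is lost for the two usual extensions of the metric.

**Proposition 3.** *Let $p=2$, and admit either a common positive semidefinite matrix metric or a separate relevance profile for each prototype. Then every algorithm has expected error at least $\min(n-2,m)/(8m)$ on some distribution which such a network separates with relative margin $1$.*

*Proof.* Label $e_1,\dots,e_{n-1}$ by the first entries of some $\sigma\in\{\pm1\}^n$. In the first case use the matrix $\sigma\sigma^\top/n$ and the prototypes $\pm\sigma/n$. In the second case put both prototypes at $0$, and let the profile of class $\pm1$ be uniform on $\{n\}\cup\{i<n:\sigma_i=\mp1\}$. In both cases $d_+=0<d_-$. Now apply (4). ∎

### 3.4. The lower bound for committees

It remains to bound $R_k$ from below. We construct a distribution $P_0$ on which every $k$-committee errs with substantial probability, although its samples are almost always separable. It contains two kinds of noise. One defeats members which rely on few features, and the other defeats members which rely on many.

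Put
$$\varepsilon=(D/m)^{1/(k+1)},\qquad R=\frac1{8\gamma^2\varepsilon},\qquad\rho=\frac{\varepsilon^k}{2000}.$$
By choosing $K_k$ large, we may assume that $\varepsilon\le1/32$, hence $R\ge16$, and that $n$ is large in terms of $k$. Recall that $p\le m\le\sqrt n$.

Use blocks of size $\lfloor2(n-1)/p\rfloor\ge n/p$. To draw from $P_0$, choose a block $g$ and a sign $\sigma$ uniformly and independently. The class is $2g-1$ if $\sigma=1$, and $2g$ otherwise. On block $g$ the input is $\sigma\zeta$, where $\zeta=\mathbf 1+\xi$. Independently of $g$ and $\sigma$, the example has one of two types. Given the type, the $\xi_i$ are independent and symmetric.

- With probability $1-\rho$ the example is *ordinary*. Then $|\xi_i|=\min(\varepsilon/\omega_i,R)$, with $\omega_i$ uniform on $(0,1)$. Thus $\Pr(|\xi_i|>t)=\varepsilon/t$ for $\varepsilon\le t<R$, and $\mathbb E\xi_i^2\le2\varepsilon R=1/(4\gamma^2)$.
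- With probability $\rho$ the example is *rare*. Then $|\xi_i|=8n$ with probability $1/R$, and $\xi_i=0$ otherwise.

**Lemma 5.** *Every $k$-committee has error at least $\varepsilon^k/(4000\cdot36^k)$ under $P_0$.*

*Proof.* Fix a block $g$. For a member with profile $\lambda$, the score of prototype $2g$ minus the score of prototype $2g-1$ has the form $\langle a,\sigma\zeta\rangle+b$ on this block. Here the inner product is the standard one, and
$$a_i=2\lambda_i\big(w_i^{2g-1}-w_i^{2g}\big). \tag{5}$$
The vote is wrong whenever $\langle a,\mathbf 1\rangle+\langle a,\xi\rangle+\sigma b<0$. If $a\ne0$, rescale $(a,b)$ so that $\|a\|_1=1$.

Call the member *biased* if $a=0$ or $|b|>1$. Then there is a value of $\sigma$ for which it votes wrongly whenever $\langle a,\xi\rangle\le0$. For $a=0$ this holds because the comparison of the two prototypes is constant on the block. The event $\langle a,\xi\rangle\le0$ has probability at least $1/2$ for both types.

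An unbiased member votes wrongly, for both values of $\sigma$, whenever $\langle a,\xi\rangle<-2$. Condition on the absolute values $|\xi_i|$. The largest term $a_i\xi_i$ has a negative sign with probability $1/2$, and independently the sum of the others is nonpositive with probability at least $1/2$. Hence, for both types,
$$\Pr(\langle a,\xi\rangle<-2)\ge\tfrac14\Pr\big(\max_i|a_i\xi_i|>2\big). \tag{6}$$

Call an unbiased member *concentrated* if the entries with $|a_i|>2/R$ carry at least half of $\|a\|_1$. For an ordinary example, each of these entries has $\Pr(|a_i\xi_i|>2)=\varepsilon|a_i|/2$. So the right side of (6) is at least $(1-e^{-\varepsilon/4})/4\ge\varepsilon/32$.

Otherwise call the member *spread*. The entries with $|a_i|\le1/(4n)$ carry at most $1/4$. So those with $1/(4n)<|a_i|\le2/R$ carry more than $1/4$, and there are at least $R/8$ of them. For a rare example, the right side of (6) is then at least $(1-e^{-1/8})/4\ge1/36$.

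Choose the ordinary type if the concentrated members are at least as numerous as the spread ones, and the rare type otherwise. Choose the value of $\sigma$ which is unfavorable to at least half of the biased members. These choices select at least half of the $2k-1$ members, hence at least $k$. Fix $k$ of them. Each votes wrongly on an event $\{\langle a,\xi\rangle\le0\}$ or $\{\langle a,\xi\rangle<-2\}$, whose probability is at least $\varepsilon/32$ for the ordinary type and at least $1/36$ for the rare type.

By (5), no two members have weights of opposite signs at the same coordinate. After changing the signs of suitable $\xi_i$, all $k$ events are therefore decreasing in independent variables. Harris' inequality [15] states that the intersection of such events has probability at least the product of their probabilities. On the intersection, the correct class has fewer than $k$ votes. The error conditional on block $g$ is thus at least
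$$\tfrac12\min\big\{(1-\rho)(\varepsilon/32)^k,\ \rho\,36^{-k}\big\}=\frac{\varepsilon^k}{4000\cdot36^k}.\qquad∎$$

**Lemma 6.** *With probability at least $1-1/n$, a sample of size $2m$ from $P_0$ is classified by some network with relative margin at least $\gamma$ at every example.*

*Proof.* We have $m\varepsilon^k=D/\varepsilon=8Rp\ln n$. So the expected number of rare examples in a block is $4m\rho/p=0.016\,R\ln n$. This is at most $e^{-2}\theta$, where $\theta=(R\ln n)/8$. By Chernoff's bound, the number exceeds $\theta$ with probability at most $e^{-\theta}\le n^{-2}$. Condition on the blocks and types of all examples, and assume that no block has more than $\theta$ rare ones.

Let $I_g$ be the set of coordinates of block $g$ at which all its rare examples have $\xi_i=0$. The coordinates belong to $I_g$ independently, each with probability at least $(1-1/R)^\theta\ge n^{-1/4}$. Hence $|I_g|\ge n^{3/4}/(2p)$, except with probability at most $\exp(-n^{1/4}/8)$.

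Within block $g$, take $\lambda$ uniform on $I_g$ and the prototypes $\pm\mathbf 1/\gamma$. With averages taken over $I_g$, an example has margin
$$\frac{2\gamma^{-1}\operatorname{avg}\zeta_i}{\gamma^{-2}+\operatorname{avg}\zeta_i^2}.$$
This is at least $\gamma$ exactly if $\operatorname{avg}Z_i\ge1$, where $Z_i=2\zeta_i-\gamma^2\zeta_i^2$. For a rare example, $Z_i=2-\gamma^2\ge1$ on $I_g$.

For an ordinary example, the $Z_i$ are independent of each other and of $I_g$. They satisfy
$$\mathbb EZ_i=2-\gamma^2-\gamma^2\mathbb E\xi_i^2\ge\tfrac32,\qquad|Z_i-\mathbb EZ_i|\le2R+\gamma^2R^2,\qquad\operatorname{Var}Z_i\le\gamma^{-2}+\gamma^2R^2/4 .$$
The last two bounds are both at most $(\gamma\varepsilon)^{-2}$. Since $\varepsilon^2\ge D/m$, this is at most $m/(p\ln n)\le\sqrt n/p$. Bernstein's inequality gives
$$\Pr(\operatorname{avg}Z_i<1)\le\exp\Big(-\frac{|I_g|\,p}{10\sqrt n}\Big)\le\exp(-n^{1/4}/20).$$
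There are at most $\sqrt n$ blocks and $2\sqrt n$ examples. For large $n$, the total probability of the exceptional events is at most $1/n$. ∎

*Proof of the lower bound on $R_k$ in Theorem 1.* Fix an algorithm. Draw a sample $U$ of size $2m$ from $P_0$, and let $P_U$ be its empirical distribution. Draw $m$ training examples and one test example from $P_U$, by choosing independent uniform indices.

With probability at least $1/2$, the test index differs from all training indices. In that case the test example has law $P_0$ and is independent of the training set. By Lemma 5, the expected error, averaged over $U$, is at least $\varepsilon^k/(8000\cdot36^k)$.

By Lemma 6, the samples $U$ for which $P_U$ is not $\gamma$-separable contribute at most $1/n$ to this average. Since $\varepsilon^k\ge D/m\ge n^{-1/2}$, this is less than half of the bound for large $n$. Hence some $\gamma$-separable $P_U$ gives expected error at least $\varepsilon^k/(16000\cdot36^k)$. ∎

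## 4. Discussion

The results separate three kinds of metric which the dimension-free bounds for the absolute margin do not distinguish. For a fixed metric, a small GLVQ cost certifies generalization in every dimension, by (2) and Proposition 2. Adaptive relevances raise the capacity only to order $p\gamma^{-2}\ln n$, but a small cost then no longer certifies the trained network. Full matrices and local relevances require a number of examples linear in $n$, whatever the algorithm. Thus the special role assigned to the diagonal metric in [13] has a precise counterpart for the margin which is actually optimized.

The lower bound also explains why a different cost function cannot remove the difficulty. A profile concentrated on few features is exposed to fluctuations which a large relative margin permits. A profile spread over many features is exposed to rare deviations which the sample has not revealed. A single network must trade one risk against the other, and Theorem 1 covers every way of doing so, including sparsity penalties such as [22]. A vote over several sparse profiles reduces the first risk geometrically, while the second grows only linearly with their number. The classifier still consists of $p$ prototypes, so its interpretation in terms of typical examples is retained.

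Several earlier results are related. Logarithmic dependence on the number of components is known for voting classifiers [24] and for convex combinations of kernels [9]. Both settings assume bounded components, and the random sparsification in [24] is the model for Lemma 3(a). Indyk and Wagner construct short sketches for approximate nearest neighbors in a fixed Euclidean metric and on a finite grid [17]. Margin conditions for distance-based classifiers in fixed metric spaces are studied in [4].

For an ordinary VC class and separable data, empirical risk minimization is optimal up to a logarithmic factor, and a majority of three minimizers is optimal in expectation [1]. Alon et al. showed that empirical risk minimization can fail for partial concept classes [3]. Theorem 1 exhibits an intermediate behavior in a model used in practice: each fixed committee size has its own exponent, and none attains the unrestricted rate.

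Some limits should be noted. The matching lower bounds for committees assume one prototype per class and $n\ge m^2$, whereas Theorem 2 needs neither. For $k\ge2$ they also use the common prototypes, through (5). We have not determined the rates for committees whose members have unrelated prototypes, or for two classes with many prototypes each. The bounds concern the worst case, their constants are not optimized, and they do not address the computational problem of finding a network with large relative margin.
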